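# $f$-Divergence Regularized RLHF: The Frontier Between Regret and Suboptimality Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Shi, Yang and Shen (2026) prove two guarantees for online RLHF with an $f$-divergence regularizer: logarithmic regret with a constant $\mathcal C$, and an asymptotic $1/T$ suboptimality gap with a smaller constant $\mathcal M$. They ask whether these constants are necessary. We show that, when regret counts both sampled responses, $\mathcal C$ and $\mathcal M$ are the two ends of one Pareto frontier. Around every instance, we determine this frontier for worst-case $d$-dimensional linear rewards within a factor $1.28(1+1/d)$. Only for reverse KL does it always collapse to a point.

At finite horizons the trade-off becomes polynomial. For forward KL and Jensen–Shannon with bounded $\mathcal M$, regret $T^\alpha$ is attainable exactly when $\alpha\ge1/3$, and the best accompanying gap is $T^{-(1+\alpha)/2}$, up to logarithms. For chi-squared mixed KL we also match the dependence on dimension. There the asymptotic rate $\eta\mathcal Md/T$ can fail by a full factor of $d$ for every algorithm.

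## 1. Introduction

Regularization makes online RLHF statistically easier. Under reverse KL, optimism has logarithmic regret (Zhao et al., 2025), and a suitable sampling scheme has an asymptotic $1/T$ gap (Feng et al., 2025). Wu et al. (2026) extend both results to $f$-divergences, using two different samplers. The first draws responses from optimistic estimates of the optimal policy, and its regret bound scales with $\mathcal C$. The second draws them from a *derivative policy*, which favors responses whose probability is sensitive to the reward. Its gap bound scales with $\mathcal M\le\mathcal C$.

The two constants coincide for reverse KL, but their ratio is unbounded for forward KL and for chi-squared mixed KL. Wu et al. leave their necessity open (their Appendix A). We answer this through a broader question: *how small can the final gap be for a given regret?*

- **An asymptotic frontier around every instance.** A gap of order $\eta cd/T$ costs an explicit regret $P(c)$ per round (Theorems 3.2 and 3.3). This price is zero for $c\ge\mathcal C$, positive for $c<\mathcal C$, and infinite for $c<\mathcal M$. Both constants are therefore necessary, and no learner attains both unless they coincide.

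- **A finite-time square-root law.** For general reward classes, one algorithm interpolates between the two guarantees. Between the ends, halving the gap quadruples the regret (Theorem 4.2). A lower bound of the same form holds for all five divergences in the table of Section 5 (Theorem 4.3).

- **The dimension enters squared.** For chi-squared mixed KL we construct linear classes on which every learner has gap $\Omega(\eta\mathcal Md^2/T)$. This construction matches our upper bound along the whole frontier, up to logarithms (Theorem 4.4).

## 2. $f$-divergence Regularized RLHF

### 2.1 Learning Objective and Protocol

The prompt set $\mathcal X$ and response set $\mathcal A$ are finite. The prompt law $\rho$ and reference policy $\pi_0$ have full support. Throughout, $f\in C^2(0,\infty)$, $f(1)=0$, $f''>0$ and $f'(0+)=-\infty$. For a reward $r$ and a policy $\mu$, let

$$J_r(\mu|x)=\sum_a\mu(a|x)r(x,a)-\eta^{-1}D_f\big(\mu(\cdot|x)\,\|\,\pi_0(\cdot|x)\big).$$

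The suboptimality is $S_r(\mu|x)=\max_{\mu'}J_r(\mu'|x)-J_r(\mu|x)$, and $S_r(\mu)=\mathbb E_{x\sim\rho}S_r(\mu|x)$.

The true reward $r^*$ lies in a known class $\mathcal R$ of $[0,1]$-valued functions. In round $t$ the learner chooses, for each prompt, a joint law for two responses, with marginals $\mu_t^1,\mu_t^2$. A prompt $x_t\sim\rho$ and a pair are drawn, giving $s_t=(x_t,a_t^1,a_t^2)$. The label $y_t\in\{0,1\}$ has mean $\sigma(\Delta r^*(s_t))$, where $\sigma$ is the sigmoid and $\Delta v(x,a,a')=v(x,a)-v(x,a')$.

After $T$ rounds the learner outputs any policy $\hat\pi$. We study

$$\mathrm{Regret}=\mathbb E\sum_{t=1}^T\frac{S_{r^*}(\mu_t^1)+S_{r^*}(\mu_t^2)}2,\qquad \mathrm{Gap}=\mathbb E\,S_{r^*}(\hat\pi).$$

Both responses are charged. The optimistic algorithm of Wu et al. samples from $\pi_t$ and $\pi_{t-1}$, so their regret bound controls this quantity up to an additive constant. Remark 4.5 treats a free second response.

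### 2.2 Optimal and Derivative Policies

Let $h=(f')^{-1}$. The optimal policy is $\pi_r=\pi_0h(z_r)$, where $z_r(x,a)=\eta(r(x,a)-\lambda_r(x))$ and $\lambda_r(x)$ normalizes (Wu et al., Proposition 2.3). Put $g_r=\pi_0h'(z_r)$. The derivative policy is $\pi_r'(\cdot|x)\propto g_r(x,\cdot)$. Define

$$\mathcal C_r=\max_{x,a}\frac{g_r}{\pi_r},\qquad \mathcal M_r=\max_x\sum_ag_r,\qquad \mathcal K_r=\max_x\sum_a\frac{\pi_r^2}{g_r}.$$

At a response with density ratio $u=\pi_r/\pi_0$, we have $g_r/\pi_r=1/(uf''(u))$.

The symbols $\mathcal C,\mathcal M,\mathcal K$ denote maxima over the convex hull $\overline{\mathcal R}$. The first two are the constants of Wu et al. The third will control the cost of moving away from $\pi_r$.

The next lemma collects standard facts. Its Hessian formula is that of Wu et al., Theorem 4.3. Let

$$H_r(v|x)=\min_{m\in\mathbb R}\sum_ag_r(x,a)\big(v(x,a)-m\big)^2 .$$

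**Lemma 2.1.** Fix $x$ and a policy $\mu$ of finite divergence.

(a) $S_r(\mu|x)=\eta^{-1}\sum_a\pi_0B_f(\mu/\pi_0,\pi_r/\pi_0)$, where $B_f(u',u)=f(u')-f(u)-f'(u)(u'-u)$.

(b) The map $r\mapsto S_r(\mu|x)$ is $2$-Lipschitz in the sup norm. Its second derivative in direction $v$ is $\eta H_r(v|x)$.

(c) $S_r(\pi_{r'}|x)=\frac\eta2H_{\bar r}(r-r'|x)$ for some $\bar r$ between $r$ and $r'$.

(d) If $g_r\le c\mu$, then $H_r(v|x)\le\frac c2\mathbb E_{\mu\otimes\mu}(\Delta v)^2$.

**Other Notations.** We write $\langle v,v'\rangle=\mathbb E_{x\sim\rho}\sum_avv'$. A *$d$-dimensional linear class* is $\{r_\theta=r_0+\theta^\top\phi:\theta\in\Theta\}$, where $r_0$ and $\phi$ are known, $\Theta$ is compact, and the vectors $\Delta\phi$ span $\mathbb R^d$. *Splitting* a response replaces it by copies that have its reward and share its reference mass equally.

## 3. The Asymptotic Frontier

### 3.1 Algorithm Design

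By Lemma 2.1(c,d), data drawn from $\mu$ control the gap with constant $c$ when $\mu\ge g_r/c$. For $c\ge\mathcal M_r$, define the *floored policy* and its *price* by

$$\mu_{r,c}=\max\big\{\pi_0\,h(z_r-\nu),\ g_r/c\big\},\qquad P_r(c)=S_r(\mu_{r,c}),$$

where $\nu(x)\ge0$ normalizes. Set $P_r(c)=\infty$ for $c<\mathcal M_r$. With one prompt, $\mu_{r,c}$ moves from $\pi_r$ to $\pi_r'$ as $c$ decreases from $\mathcal C_r$ to $\mathcal M_r$.

**Lemma 3.1.** For $c\ge\mathcal M_r$, the floored policy exists, and there is a function $w\ge0$ such that every policy $\mu$ satisfies

$$S_r(\mu)\ge P_r(c)+\eta^{-1}\langle w,\ \mu-g_r/c\rangle.\tag{1}$$

Moreover, $P_r(c)>0$ if and only if $c<\mathcal C_r$, and $P_r(c)$ is continuous in $r$ wherever $c>\mathcal M_r$.

**Algorithm 1 (floored sampling, linear class, parameter $c$).**

1. For $\lceil T^{3/4}\rceil$ rounds, draw both responses independently from $\pi_0$. Choose $\tilde\theta\in\Theta$ minimizing the largest discrepancy between empirical and predicted win rates. Write $\tilde r=r_{\tilde\theta}$.
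2. In the remaining rounds, draw both responses independently from $\mu_{\tilde r,c}$.
3. Summing over the rounds of Step 2, compute
$$\hat I=\sum_t\sigma'(\Delta\tilde r(s_t))\,\Delta\phi(s_t)\Delta\phi(s_t)^\top,\qquad \hat\theta=\tilde\theta+\hat I^{-1}\sum_t\big(y_t-\sigma(\Delta\tilde r(s_t))\big)\Delta\phi(s_t).$$
4. Output $\pi_{r_{\hat\theta}}$. If $\hat I$ is singular or $\|\hat\theta-\tilde\theta\|>T^{-1/4}$, output $\pi_{\tilde r}$ instead.

### 3.2 Theoretical Analysis

**Theorem 3.2.** Fix a $d$-dimensional linear class and $c>\mathcal M$. As $T\to\infty$, uniformly over $r^*$ in the class, Algorithm 1 satisfies

$$\mathrm{Regret}\le T\,P_{r^*}(c)+o(T),\qquad \mathrm{Gap}\le\big(\cosh^2(1/2)+o(1)\big)\frac{\eta cd}T .$$

Here $\cosh^2(1/2)<1.28$. The converse holds around any prescribed instance.

**Theorem 3.3.** Fix $f,\eta,\rho,\pi_0$ and a reward $r$ with values in $(0,1)$. Let $d\ge1$, $c>0$, $0\le b<P_r(c)$ and $\varepsilon\in(0,1)$. Split every response into $d+1$ copies, which leaves $\mathcal C_r,\mathcal M_r,P_r$ unchanged.

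Then there are a $d$-dimensional linear class within sup distance $\varepsilon$ of $r$, a prior on it, and $T_0<\infty$ such that, for every $T$ and every learner,

$$\mathrm{Regret}\le bT\quad\Longrightarrow\quad \mathrm{Gap}\ge(1-\varepsilon)\frac d{d+1}\cdot\frac{\eta cd}{T+T_0}.$$

Both quantities are averaged over the prior. If $c<\mathcal M_r$, no condition on regret is needed.

*Proof sketch.* We place the unknown parameter where the floor binds, with amplitude $\sqrt w$. The information in a round is then at most a multiple of $\langle w,\mu\rangle$, which (1) limits. The van Trees inequality turns this into a bound on the gap. Appendix C has the full proofs for this section. ∎

**Corollary 3.4.** Around every instance, and for every $\kappa<d/(d+1)$, there are linear classes as above on which the following hold for large $T$.

(i) Every learner has $\mathrm{Gap}\ge\kappa\,\eta\mathcal M_rd/T$.

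(ii) Every learner with regret $o(T)$ has $\mathrm{Gap}\ge\kappa\,\eta\,\mathcal C_rd/T$.

(iii) Every learner has $\mathrm{Regret}\ge\kappa\,\eta\,\mathcal C_rd\log T$.

**Remark 3.5.** The constant printed in Proposition 4.4 of Wu et al. is of order $\eta\mathcal M^2$. The matrix inequality in its proof gives order $\eta\mathcal M$, and we read their result that way. Part (i) shows that this is the right order.

## 4. The Finite-Time Frontier

Section 3 fixes the problem and lets $T$ grow. However, $\mathcal C$ can exceed any realistic horizon: for forward KL it can be of order $1/\min\pi_0$. We now give bounds for every $T$.

**Assumption 4.1.** The function $f''(u)$ is nonincreasing and $u^2f''(u)$ is nondecreasing.

All five divergences in Section 5 satisfy this. For a regret budget $b\ge0$ per round, define

$$\epsilon=\frac12\min\Big\{1,\sqrt{\eta b/\mathcal K}\Big\},\qquad F(b)=\Big(\frac1{\mathcal C}+\frac{2\epsilon}{\mathcal M}\Big)^{-1}.$$

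Thus $F$ starts at $\mathcal C$, decays like $\mathcal M\sqrt{\mathcal K/(\eta b)}$, and levels off at order $\mathcal M$.

### 4.1 Algorithm Design

Let $\mathcal R$ be finite. Let $L_t(r)$ be the negative log-likelihood of the first $t$ labels, and put $\beta=\log(2|\mathcal R|T)$.

**Algorithm 2 (mixed sampling, budget $b$).** Start with $\mathcal R_1=\mathcal R$. In round $t$:

1. For prompt $x$, maximize $H_{\bar r}(r-r'|x)$ over $\bar r,r,r'\in\overline{\mathcal R_t}$. Call the maximum $v_t(x)$.
2. Using the maximizing $\bar r$, draw both responses independently from $\mu_t=(1-\epsilon)\pi_{\bar r}+\epsilon\pi'_{\bar r}$.
3. Set $\mathcal R_{t+1}=\{r\in\mathcal R_t:L_t(r)\le\min_{\mathcal R_t}L_t+\beta\}$.

Output $\pi_r$ for any $r\in\mathcal R_T$.

### 4.2 Theoretical Analysis

We use the eluder dimension of Wu et al., with their parameter $\xi=1$:

$$d_E=\sup_{s_{1:T}}\sum_{t=1}^T\min\Big\{1,\ \max_{r,r'\in\mathcal R}\frac{\Delta(r-r')(s_t)^2}{1+\sum_{i<t}\Delta(r-r')(s_i)^2}\Big\}.$$

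Let $D=1+\beta d_E$.

**Theorem 4.2.** Under Assumption 4.1, for every $b\ge0$ and $T\ge1$, Algorithm 2 satisfies, with absolute constants,

$$\mathrm{Regret}\le bT+O\big(\eta F(b)D\big),\qquad \mathrm{Gap}=O\big(\eta F(b)D/T\big).$$

At $b=0$ this recovers, in expectation, the regret bound in Theorem 3.3 of Wu et al. At $b=\mathcal K/\eta$ it gives a finite-time gap bound with the constant $\mathcal M$.

The function $F$ cannot be improved by more than a constant factor.

**Theorem 4.3.** Suppose Assumption 4.1 holds. Take any instance $r$ with one prompt and two responses $A,B$ whose rewards lie in $[1/4,3/4]$. Suppose that $A$ maximizes $g_r/\pi_r$ and that $\pi'_r(A)\ge1/2$. Compute $F$ from $\mathcal C_r,\mathcal M_r,\mathcal K_r$.

For every $d,T\ge1$ and $b\ge0$, there is a $d$-dimensional linear class of size $3^d$ whose three constants are within a factor $4$ of these. On it, every learner with worst-case regret at most $bT$ has worst-case

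$$\mathrm{Gap}\ge\frac\eta{768}\min\Big\{\frac{F(b)\,d}T,\ \frac{\mathcal M_r}{(1+\eta\mathcal C_r)^2}\Big\}.$$

For these classes $D=\tilde O(d^2)$ by the elliptical potential lemma, which leaves a factor $d$ between the bounds. Theorem 3.2 might suggest that the upper bound is the loose one. In general it is not.

**Theorem 4.4.** Let $f(u)=u\log u+(u-1)^2$, $d\ge512$, $T\ge d^2$ and $0<b\le1$. For all sufficiently large $\eta$, there is a one-prompt, $d$-dimensional linear class with $\eta\mathcal M\le9$ and $D=\tilde O(d^2)$. On it, every learner with worst-case regret at most $bT$ has worst-case

$$\mathrm{Gap}=\Omega\Big(\min\Big\{\Big(\frac{d^2}T\Big)^{2/3},\ \frac{d^2}{T\sqrt b}\Big\}\Big),$$

with an absolute constant. For $b=1$, no condition on regret is needed.

*Proof sketch.* We index exponentially many responses by a spherical code. Their rewards sit near the threshold below which the regularizer gives them almost no mass. At most one crosses it for any parameter in the convex hull, so $\mathcal M$ stays small.

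A good final policy must identify that response, which takes $\Omega(d)$ bits. For parameters of norm $\delta$, any $n$ informative comparisons yield $O(\delta\sqrt n)$ bits, and the regret budget limits $n$. Appendices D and E have the full proofs for this section. ∎

**Remark 4.5 (a free second response).** Suppose only the first response is charged. Replace Step 2 by independent draws $a^1\sim\pi_{\bar r}$ and $a^2\sim\pi'_{\bar r}$. Appendix D then gives regret $O(\eta\mathcal MD)$ and gap $O(\eta\mathcal MD/T)$, without Assumption 4.1. So $\mathcal C$ can be replaced by $\mathcal M$ when one response is free, and cannot when both are charged.

## 5. The Frontier for Specific Functions $f$

**Proposition 5.1.** We have $\mathcal C_r=\mathcal M_r$ for every $\eta$ and every instance if and only if $D_f$ is a multiple of reverse KL.

The five divergences that Wu et al. discuss within the scope of their theory behave as follows.

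| Divergence | $g_r/\pi_r$ at ratio $u$ | $\mathcal K$ | $\mathcal C_r/\mathcal M_r$ |
|---|---|---|---|
| Reverse KL | $1$ | $1$ | $1$ |
| $u\log u-\log u$ | $u/(1+u)$ | $2$ | at most $2$ |
| Chi-squared mixed KL | $1/(1+2u)$ | $\le3+\eta$ | can be of order $\eta$ |
| Forward KL | $u$ | $1$ | unbounded for $\eta\ge4$ |
| Jensen–Shannon | $1+u$ | $\le1/2$ | unbounded for $\eta\ge4$ |

**Corollary 5.2.** Let $0<R\le T$. Lower bounds are worst-case over the stated families.

(i) *Forward KL and Jensen–Shannon, with fixed $\eta\ge4$ and $\mathcal M\le16$.* If $R\ge D^{2/3}T^{1/3}$, then regret $O(R)$ and gap $O(D/\sqrt{RT})$ are attainable together. In dimension $d\le T$, regret at most $R$ forces
$$R=\Omega(d^{2/3}T^{1/3}),\qquad \mathrm{Gap}=\Omega\big(d/\sqrt{RT}\big).$$

(ii) *Chi-squared mixed KL, over all $\eta\ge1$ and classes with $\eta\mathcal M\le9$.* The same upper bound holds with absolute constants. In dimension $512\le d\le\sqrt T$, with $D=\tilde O(d^2)$, regret at most $R$ forces
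$$R=\Omega(d^{4/3}T^{1/3}),\qquad \mathrm{Gap}=\Omega\big(d^2/\sqrt{RT}\big).$$

(iii) *Chi-squared mixed KL, with $\eta$ above an absolute constant and $T\ge d\eta^3$.* There are classes with $\eta\mathcal M=O(1)$ on which regret at most $R$ forces
$$\mathrm{Gap}=\Omega\Big(\frac dT\min\big\{\eta,\sqrt{T/R}\big\}\Big).$$

In the setting of (iii), derivative-based sampling removes the factor $\eta$ from the gap. Any learner that does so must pay constant regret per round.

## 6. Related Works

**Regularized RLHF.** Wu et al. (2026) is the closest work. The derivative policy and the constants $\mathcal C,\mathcal M$ are theirs. Ji et al. (2026) give logarithmic regret lower bounds for reverse-KL multi-armed bandits, where $\mathcal C=\mathcal M$. Lee et al. (2026) obtain polylogarithmic regret for strongly convex regularizers under feature coverage. They charge only one player, as in Remark 4.5.

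Zhao et al. (2026) prove offline fast rates for forward KL and note an obstacle to online bounds free of $1/\min\pi_0$. Corollary 5.2(i) shows that such bounds must be polynomial in our protocol, even when $\mathcal M$ is bounded. Feng et al. (2025) and Han et al. (2026) design comparisons to reduce the final gap, whereas our designs must also meet a regret budget.

**Regret versus final accuracy.** Trade-offs of this kind are well known without regularization (Bubeck et al., 2009; Krishnamurthy et al., 2023; Simchi-Levi and Wang, 2023). A recent preprint (arXiv:2612.14199) studies regularized regret against inference. Here both criteria use the same regularized objective, and the conflict comes from $\pi_r'\ne\pi_r$.

**Techniques.** We use the van Trees inequality (Gill and Levit, 1995), Assouad's method, and the eluder argument (Russo and Van Roy, 2013). Bounding the information in Fano's inequality by prediction redundancy is classical (Yang and Barron, 1999), and we bound that redundancy by online gradient descent (Zinkevich, 2003). A $d^2$ sample cost is familiar from unregularized linear bandits (Dani et al., 2008). Theorem 4.4 obtains it while keeping $\eta\mathcal M$ bounded on the whole convex hull.

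## 7. Conclusion

The two samplers of Wu et al. correspond to opposite ends of one frontier. In the worst case over features, sublinear regret forces the constant $\mathcal C$, and no amount of regret improves on $\mathcal M$. Flooring the optimal policy at a multiple of its derivative traces the points between. When only $\mathcal M$ is controlled, the trade-off changes the exponents of $T$ and $d$.

## A. Limitations and Future Directions

- The asymptotic bounds differ by a factor of up to $1.28(1+1/d)$. They concern worst-case features, and particular features can be easier.
- Theorem 4.4 takes $\eta$ at least exponential in $d$, and its class depends on $T$. It does not contradict fixed-instance asymptotics.
- For forward KL and Jensen–Shannon, the finite-time dependence on dimension remains between $d$ and $d^2$.
- We do not claim that Algorithm 2 is computationally efficient.

## B. Proof of Lemma 2.1

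For (a), substitute $f'(\pi_r/\pi_0)=\eta(r-\lambda_r)$ and use $\sum_a(\mu-\pi_r)=0$.

For (b), the envelope theorem gives $\nabla_rS_r(\mu|x)=\pi_r-\mu$, whose $\ell_1$ norm is at most $2$. Differentiating the normalization shows that $\pi_r$ has directional derivative $\eta g_r(v-\mathbb E_{\pi_r'}v)$. Pairing this with $v$ gives $\eta H_r(v|x)$.

Part (c) is Taylor's theorem, since $r\mapsto S_r(\pi_{r'}|x)$ and its gradient vanish at $r'$.

For (d), $H_r(v|x)\le c\operatorname{Var}_\mu v=\frac c2\mathbb E_{\mu\otimes\mu}(\Delta v)^2$. ∎

In all lower bounds we assume that $\hat\pi$ has finite divergence almost surely, since otherwise the gap is infinite.

## C. Proofs for Section 3

### C.1 Proof of Lemma 3.1

Fix $x$. The sum $\sum_a\max\{\pi_0h(z_r-\nu),g_r/c\}$ is continuous in $\nu\ge0$ and is at least $1$ at $\nu=0$. It decreases strictly until it reaches $\sum_ag_r/c\le1$, which happens at a finite $\nu$. So a normalizing $\nu$ exists. When $c>\mathcal M_r$ it is unique and continuous in $r$, and hence $P_r(c)$ is continuous in $r$.

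Set $w=f'(\mu_{r,c}/\pi_0)-z_r+\nu$. Then $w\ge0$, and $w>0$ only where $\mu_{r,c}=g_r/c$. The gradient of the convex function $S_r(\cdot|x)$ at $\mu_{r,c}$ equals $w/\eta$ plus a constant. Therefore

$$S_r(\mu)\ge P_r(c)+\eta^{-1}\langle w,\mu-\mu_{r,c}\rangle,$$

which is (1).

In particular, $P_r(c)$ is the minimum of $S_r$ subject to $\mu\ge g_r/c$. The only zero of $S_r$ is $\pi_r$, which meets this constraint exactly when $c\ge\mathcal C_r$. ∎

### C.2 Proof of Theorem 3.2

Define $\Sigma_\theta$ by $v^\top\Sigma_\theta v=\mathbb E_xH_{r_\theta}(v^\top\phi|x)$. It is continuous in $\theta$, and it is positive definite because the $\Delta\phi$ span $\mathbb R^d$. All estimates below are uniform over the compact set $\Theta$.

By Hoeffding's inequality, all pilot win rates have error $O(T^{-3/8}\log T)$ with probability $1-o(1/T)$. The spanning condition then gives $\|\tilde\theta-\theta^*\|\le T^{-1/3}$. Lemmas 2.1(b) and 3.1 yield $S_{r^*}(\mu_{\tilde r,c})=P_{r^*}(c)+o(1)$. Per-round regret is bounded in all cases, so the regret claim follows.

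Given the pilot, the comparisons of Step 2 are i.i.d. Since $|\Delta\tilde r|\le1$, Lemma 2.1(d) and Hoeffding's inequality give, with probability $1-o(1/T)$,

$$\hat I\succeq(1-o(1))\,\frac{2\sigma'(1)T}c\,\Sigma_{\theta^*}.$$

Condition on a pilot and comparisons for which both estimates hold. By Taylor's theorem, $\hat\theta$ has bias $O(\|\tilde\theta-\theta^*\|^2)=O(T^{-2/3})$ and covariance $(1+o(1))\hat I^{-1}$. By Hoeffding's inequality, the fallback in Step 4 has probability $o(1/T)$.

The output always has bounded suboptimality, so the exceptional events contribute $o(1/T)$. Outside them $\|\hat\theta-\theta^*\|=o(1)$, and Lemma 2.1(c) gives suboptimality $\frac\eta2(1+o(1))\|\hat\theta-\theta^*\|^2_{\Sigma_{\theta^*}}$. Taking expectations,

$$\mathrm{Gap}\le(1+o(1))\frac{\eta cd}{4\sigma'(1)T}.$$

Finally, $1/(4\sigma'(1))=\cosh^2(1/2)$. ∎

### C.3 Proof of Theorem 3.3

**The class.** If $c\ge\mathcal M_r$, take $w$ from Lemma 3.1. It is nonzero, since otherwise (1) fails at $\mu=\pi_r$. If $c<\mathcal M_r$, let $w$ be the indicator of a prompt attaining $\mathcal M_r$. Put $W=\langle w,g_r\rangle>0$. Then

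$$S_r(\mu)\le P_r(c)\quad\Longrightarrow\quad\langle w,\mu\rangle\le W/c,\tag{2}$$

and in the second case the conclusion holds for all $\mu$. Statement (2) survives splitting, because merging copies cannot increase an $f$-divergence.

Let $e_0,\dots,e_d\in\mathbb R^d$ be the unit vertices of a centered regular simplex. They satisfy

$$\sum_ie_i=0,\qquad \frac1{d+1}\sum_ie_ie_i^\top=\frac Id,\qquad e_i^\top e_j\ge-\frac1d .$$

Give copy $i$ of response $a$ the feature $\sqrt{w(x,a)}\,e_i$. Let $r_\theta=r+\theta^\top\phi$ on $\Theta=[-\delta,\delta]^d$.

At $\theta=0$ we have $\Sigma_0=(W/d)I$. Choose $\delta$ so small that, throughout $\Theta$:

- $r_\theta$ is $[0,1]$-valued and within $\varepsilon$ of $r$;
- $\Sigma_\theta\succeq(1-\varepsilon)(W/d)I$;
- $b+2\|r_\theta-r\|_\infty\le P_r(c)$.

**From a policy to an estimator.** Let $\hat\theta$ minimize $\theta\mapsto S_{r_\theta}(\hat\pi)$ on $\Theta$. This function is nonnegative and has Hessian $\eta\Sigma_\theta$. Hence

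$$S_{r_\theta}(\hat\pi)\ge(1-\varepsilon)\frac{\eta W}{2d}\|\hat\theta-\theta\|^2.\tag{3}$$

**Information.** Use the product squared-cosine prior on $\Theta$, whose Fisher information is less than $10/\delta^2$ per coordinate. The van Trees inequality states that

$$\mathbb E\|\hat\theta-\theta\|^2\ge\frac{d^2}{\mathbb E\operatorname{tr}\mathcal I(\theta)+10d/\delta^2},\tag{4}$$

where $\mathcal I(\theta)$ is the Fisher information of the history. Its regularity conditions hold here. Given the learner's random seed, the history takes finitely many values, and its likelihood depends on $\theta$ only through logistic factors.

The score is a sum of martingale differences, so $\operatorname{tr}\mathcal I(\theta)\le\frac14\mathbb E_\theta\sum_t\|\Delta\phi(s_t)\|^2$. The simplex property gives

$$\|\Delta\phi(s_t)\|^2\le(1+1/d)\big(w(x_t,a_t^1)+w(x_t,a_t^2)\big).$$

Let $\bar\mu$ average the policies $\mu_t^1,\mu_t^2$ over rounds, histories and the prior. By convexity and Lemma 2.1(b), regret at most $bT$ implies $S_r(\bar\mu)\le P_r(c)$. Thus (2) gives

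$$\mathbb E\operatorname{tr}\mathcal I(\theta)\le\frac{(d+1)T}{2d}\langle w,\bar\mu\rangle\le\frac{(d+1)TW}{2dc}.$$

Substituting into (3) and (4) proves the theorem, with $T_0=20cd^2/((d+1)W\delta^2)$. ∎

### C.4 Proof of Corollary 3.4

Take $\varepsilon$ small. For (i), take $c$ just below $\mathcal M_r$. For (ii) and (iii), take $c$ just below $\mathcal C_r$ and fix $0<b<P_r(c)$. Parts (i) and (ii) follow at once.

For (iii), we may assume $\mathrm{Regret}\le\log^2T$. For each $t$ with $b^{-1}\log^2T\le t<T$, stop the learner after $t$ rounds and output $(\mu^1_{t+1}+\mu^2_{t+1})/2$. This stopped learner has regret at most $bt$, so Theorem 3.3 bounds its gap from below.

By convexity, that gap is at most the expected regret of round $t+1$. Summing over $t$ proves (iii), because $\sum_t(t+T_0)^{-1}=(1-o(1))\log T$ over this range. ∎

## D. Proof of Theorem 4.2

**Confidence widths.** Let $\mathsf h_t(r)$ be one minus the Hellinger affinity of the label laws under $r$ and $r^*$ at $s_t$. For each $r$, the processes

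$$e^{L_t(r^*)-L_t(r)}\qquad\text{and}\qquad e^{(L_t(r^*)-L_t(r))/2+\sum_{i\le t}\mathsf h_i(r)}$$

are nonnegative supermartingales starting at $1$. By Ville's inequality and a union bound, all of them stay below $e^\beta$ on an event $E$ of probability at least $1-1/T$.

On $E$, the reward $r^*$ is never eliminated, and every $r\in\mathcal R_t$ has $\sum_{i<t}\mathsf h_i(r)\le3\beta/2$. Also $\mathsf h_i(r)\ge\frac12\sigma'(1)^2\Delta(r-r^*)(s_i)^2$. Therefore $\sum_{i<t}\Delta(r-r')(s_i)^2=O(\beta)$ for all $r,r'\in\mathcal R_t$.

Let $\omega_t(s)=\max_{r,r'\in\mathcal R_t}|\Delta(r-r')(s)|\le2$. Taking convex hulls does not change this maximum. The definition of $d_E$ gives $\sum_t\omega_t(s_t)^2=O(\beta d_E)$ on $E$. Hence

$$\mathbb E\sum_t\omega_t(s_t)^2=O(D).$$

Since $\pi_{\bar r}\ge g_{\bar r}/\mathcal C$ and $\pi'_{\bar r}\ge g_{\bar r}/\mathcal M$, we have $g_{\bar r}\le2F(b)\mu_t$. Lemma 2.1(d) gives $v_t(x)\le F(b)\,\mathbb E_{\mu_t\otimes\mu_t}\omega_t^2$.

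Let $\tilde v_t=v_t$ on $E$ and $\tilde v_t=\mathcal M$ otherwise. Since $\mathcal M\le2F(b)$,

$$\mathbb E\sum_t\mathbb E_x\tilde v_t(x)=O(F(b)D).\tag{5}$$

In both cases, $\tilde v_t(x)$ bounds $H_{r_1}(r_2-r_3|x)$ whenever $r_1,r_2,r_3$ lie in the convex hull of $\mathcal R_t\cup\{r^*\}$.

**Gap.** Lemma 2.1(c) gives $S_{r^*}(\hat\pi|x)\le\frac\eta2\tilde v_T(x)$. The sets $\mathcal R_t$ are nested, so $\tilde v_t$ is nonincreasing in $t$. The gap bound follows from (5).

**Regret.** Fix $t$ and $x$, and abbreviate $\pi=\pi_{\bar r}$, $\pi'=\pi'_{\bar r}$, $g=g_{\bar r}$. From the definition of $J$,

$$S_{r^*}(\mu_t|x)=S_{r^*}(\pi|x)+S_{\bar r}(\mu_t|x)+\sum_a(\pi-\mu_t)(r^*-\bar r).\tag{6}$$

Expanding the square gives

$$\sum_a\frac{(\mu_t-\pi)^2}g=\epsilon^2\sum_a\frac{(\pi'-\pi)^2}g=\epsilon^2\Big(\sum_a\frac{\pi^2}g-\frac1{\sum_ag}\Big)\le\epsilon^2\mathcal K\le\frac{\eta b}4.\tag{7}$$

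We bound the three terms of (6) in turn.

- The first is at most $\eta\tilde v_t/2$, by Lemma 2.1(c).
- For $u'\ge u/2$, Assumption 4.1 gives $B_f(u',u)\le2f''(u)(u'-u)^2$. Since $\mu_t\ge\pi/2$, Lemma 2.1(a) and (7) bound the second term by $b/2$.
- The third is unchanged if a constant is subtracted from $r^*-\bar r$. Cauchy–Schwarz and (7) bound it by $\sqrt{\eta b\tilde v_t/4}\le(b+\eta\tilde v_t)/4$.

So $S_{r^*}(\mu_t|x)\le b+\eta\tilde v_t(x)$, and (5) completes the proof. ∎

**Proof of Remark 4.5.** Take $m=v(x,a^1)$ in the definition of $H$ and average over $a^1$. This gives $v_t(x)\le\mathcal M\,\mathbb E_{\pi\otimes\pi'}\omega_t^2$, so (5) holds with $\mathcal M$ in place of $F(b)$. The gap argument is unchanged, and only the first term of (6) is charged. ∎

## E. Proofs of the Finite-Time Lower Bounds

### E.1 Proof of Theorem 4.3

In this proof $\mathcal C,\mathcal M,\mathcal K$ are the constants of $r$, and $F=F(b)$. Set

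$$\delta^2=\frac1{16}\min\Big\{\frac{Fd}{\mathcal MT},\ \frac1{(1+\eta\mathcal C)^2}\Big\}.$$

Take $d$ equally likely copies of the prompt, and split $A$ into $A_+,A_-$. For $\theta\in\{-\delta,0,\delta\}^d$, let $r_\theta(j,A_\pm)=r(A)\pm\theta_j$ and $r_\theta(j,B)=r(B)$. Use the uniform prior.

**The constants are stable.** On the convex hull, $\lambda$ moves by at most $\delta$, so $z$ moves by at most $2\eta\delta\le1/(2\mathcal C)$. At either original density ratio $u$, Assumption 4.1 gives

$$\min\{f'(2u)-f'(u),\ f'(u)-f'(u/2)\}\ge uf''(u)/2\ge1/(2\mathcal C).$$

So every density ratio changes by at most a factor $2$. By Assumption 4.1 again, $g$, $g/\pi$ and $\pi^2/g$ each change by at most a factor $4$.

**Regret limits exploration.** Let $q=\pi_r(A)\le\mathcal M/\mathcal C$. Since $B$ maximizes $\pi_r/g_r$, we have $\mathcal K\le\pi_r(B)/g_r(B)\le1/g_r(B)$.

Suppose $\theta_j=0$ and a policy gives $\{A_+,A_-\}$ mass $m\ge q$ at prompt $j$. Keep only the term for $B$ in Lemma 2.1(a). Since $f''$ is nonincreasing, the suboptimality at $j$ is at least

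$$\frac{(m-q)^2}{2\eta g_r(B)}\ge\frac{\mathcal K(m-q)^2}{2\eta}.$$

Let $m_j$ be the expected mass on $\{A_+,A_-\}$ at prompt $j$ given $\theta_j=0$, averaged over rounds and both responses. Jensen's inequality gives $\frac1{3d}\sum_j\frac{\mathcal K}{2\eta}(m_j-q)_+^2\le b$. Hence

$$\frac1d\sum_jm_j\le\min\big\{1,\ q+\sqrt{6\eta b/\mathcal K}\big\}\le\frac{3\mathcal M}F.$$

**The signs stay hidden.** Let $Q_{j,0},Q_{j,\pm}$ be the laws of the history given $\theta_j=0,\pm\delta$. Bernoulli laws whose logits differ by $\ell$ have KL divergence at most $\ell^2/8$. A comparison at $j$ containing $k\le2$ responses from $\{A_+,A_-\}$ has $\ell^2\le2k\delta^2$. The chain rule and joint convexity give

$$\mathrm{KL}(Q_{j,0}\|Q_{j,\pm})\le\delta^2Tm_j/(2d).$$

By Pinsker's inequality and the triangle inequality, the average over $j$ of $\mathrm{TV}(Q_{j,+},Q_{j,-})$ is at most $2\sqrt{3/64}<1/2$.

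**Hidden signs cost gap.** On the hull, $g(j,A_\pm)\ge g_r(A)/8\ge\mathcal M/16$. By Lemma 2.1(b), the suboptimality of any policy at prompt $j$ has second derivative at least $\eta\mathcal M/8$ in $\theta_j$. It is nonnegative at $0$, so its values at $\pm\delta$ sum to at least $\eta\mathcal M\delta^2/8$. Therefore

$$\mathrm{Gap}\ge\frac1{3d}\sum_j\big(1-\mathrm{TV}(Q_{j,+},Q_{j,-})\big)\frac{\eta\mathcal M\delta^2}8\ge\frac{\eta\mathcal M\delta^2}{48}.\qquad∎$$

### E.2 Proof of Theorem 4.4

**The class.** By Hoeffding's inequality, at most a fraction $e^{-d/128}$ of $\{\pm d^{-1/2}\}^d$ has inner product above $1/8$ with any fixed member. Greedy selection gives unit vectors $\phi_1,\dots,\phi_N$ with pairwise inner products at most $1/8$ and $e^{d/128}\le N\le2^d$.

For a small absolute constant $c_0\le1/16$, set

$$\delta^2=c_0\min\big\{(d^2/T)^{2/3},\ d^2/(T\sqrt b)\big\}.$$

The responses are candidates $1,\dots,N$, a default $B$, and a filler $Z$. Each response other than $Z$ has reference mass $8/\eta$, and $Z$ has the rest. For $\|\theta\|\le\delta$, define the $[0,1]$-valued rewards

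$$r_\theta(B)=\tfrac34,\qquad r_\theta(Z)=0,\qquad r_\theta(j)=\tfrac12-\tfrac78\delta+\theta^\top\phi_j .$$

The class consists of the parameters $\delta\phi_i$, with $i$ uniform. The elliptical potential lemma gives $d_E=O(d\log T)$, so $D=\tilde O(d^2)$. Below, limits are as $\eta\to\infty$ with $d,T,b$ fixed.

**The constant $\mathcal M$.** Since $f'(u)=\log u+2u-1$, we have

$$h'=\frac h{1+2h}\le\min\{h,\tfrac12\},\qquad h(z)\le e^{1+z},\qquad \frac8\eta h(\eta s)\to4s_+ .$$

The limit is uniform for bounded $s$. At $\lambda=\frac12-\frac\delta{16}$, the mass of $B$ alone tends to $1+\delta/4$. So for large $\eta$, every $\theta$ in the ball has $\lambda_{r_\theta}\ge\frac12-\frac\delta{16}$.

For $j\ne k$ we have $\|\phi_j+\phi_k\|\le3/2$. Hence at most one candidate has $\theta^\top\phi_j>3\delta/4$. All other candidates, and $Z$, have $z\le-\eta\delta/16$. Their total optimal mass and their total $g$ are both at most $e^{1-\eta\delta/16}$. Thus, for large $\eta$,

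$$\mathcal M\le2\cdot\frac8\eta\cdot\frac12+e^{1-\eta\delta/16}\le\frac9\eta .$$

**The optimal policies.** Write $\pi^i$ for the optimal policy at $\theta=\delta\phi_i$. Its normalization reads

$$4\big(\tfrac34-\lambda\big)_++4\big(\tfrac12+\tfrac\delta8-\lambda\big)_+=1+o(1).$$

So $\lambda\to\frac12+\frac\delta{16}$, $\pi^i(i)\to\delta/4$ and $\pi^i(B)\to1-\delta/4$. For large $\eta$ and all $j\ne i$,

$$\pi^i(i)\ge\delta/5,\qquad \pi^i(j)\le\delta/20,\qquad \pi^i(B)\ge1-\delta .$$

Since $f''\ge2$, Lemma 2.1(a) gives

$$S_{r_{\delta\phi_i}}(\mu)\ge\frac18\sum_{a\ne Z}\big(\mu(a)-\pi^i(a)\big)^2.\tag{8}$$

Let $m$ be the expected fraction of the $2T$ sampled responses that are candidates. The term for $B$ in (8) and Jensen's inequality give $m\le\delta+\sqrt{8b}$. For $b=1$ this holds for every learner.

Let $\hat\imath$ be a candidate maximizing $\hat\pi$. If $\hat\imath\ne i$, the terms for $i$ and $\hat\imath$ in (8) give

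$$S_{r_{\delta\phi_i}}(\hat\pi)\ge\tfrac1{16}(3\delta/20)^2\ge\delta^2/800.\tag{9}$$

**Information.** Let $\ell_t(\theta)$ be the logistic loss of round $t$, for $\theta\in\mathbb R^d$. It is convex, with gradient norm at most $\|\Delta\phi(s_t)\|$. Run gradient descent $\theta_{t+1}=\theta_t-\gamma\nabla\ell_t(\theta_t)$ from $\theta_1=0$. Expanding $\|\theta_{t+1}-\delta\phi_i\|^2$, using convexity and summing gives, on every history,

$$\sum_t\big(\ell_t(\theta_t)-\ell_t(\delta\phi_i)\big)\le\frac{\delta^2}{2\gamma}+\frac\gamma2\sum_t\|\Delta\phi(s_t)\|^2 .$$

Let $Q_i$ be the law of the history given $i$. Let $Q$ be its law when the same learner receives label $t$ from the model $\theta_t$. Then $Q$ does not depend on $i$, and the left side above equals $\log(dQ_i/dQ)$.

The responses $B$ and $Z$ have zero features, so $\mathbb E\sum_t\|\Delta\phi(s_t)\|^2\le4Tm$. Optimizing $\gamma$,

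$$I(i;\text{history})\le\mathbb E_i\,\mathrm{KL}(Q_i\|Q)\le2\delta\sqrt{T\big(\delta+\sqrt{8b}\big)}\le2d\sqrt{c_0^{3/2}+3c_0}.$$

For small $c_0$ this is at most $d/512\le\frac14\log N$. Also $\log2\le\frac14\log N$. Fano's inequality gives $\Pr(\hat\imath\ne i)\ge1/2$, and (9) yields $\mathrm{Gap}\ge\delta^2/1600$. ∎

## F. Proofs for Section 5

**Two-response instances.** Any density ratios $v<1<u$ arise from a one-prompt instance. Give the first response reference mass $(1-v)/(u-v)$ and reward advantage $(f'(u)-f'(v))/\eta$. This is admissible whenever the advantage fits in the reward range.

**Proof of Proposition 5.1.** In such an instance, $\mathcal M_r$ is a strict convex combination of $1/(uf''(u))$ and $1/(vf''(v))$, while $\mathcal C_r$ is their maximum. Equality for all $v<1<u$ forces $uf''(u)$ to be constant. Then $f$ is a multiple of $u\log u$ plus a multiple of $u-1$. The converse is immediate. ∎

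**The table.** Use $g_r/\pi_r=1/(uf''(u))$ and $\sum_a\pi_r^2/g_r=\mathbb E_{\pi_0}[u^2f''(u)]$. For chi-squared mixed KL, $f'(u)\le f'(1)+\eta$ gives $2u\le2+\eta$, and hence $\mathcal K\le3+\eta$. For $u\log u-\log u$, we have $\mathcal C_r<1$, and Jensen's inequality gives $\mathcal M_r\ge\mathbb E_{\pi_0}[u^2/(1+u)]\ge1/2$. The large values of $\mathcal C_r/\mathcal M_r$ come from the instances below.

**Proof of Corollary 5.2.** Put $b=R/T$. In (i) and (ii), the table gives $\eta F(b)=O(1/\sqrt b)$. Theorem 4.2 yields regret $R+O(D\sqrt{T/R})$ and gap $O(D/\sqrt{RT})$. This proves the upper bounds.

*Lower bound in (i).* Let $q=\frac12(d/T)^{1/3}$, $\pi_0(A)=q^2/2$ and $\pi_r(A)=q$. The density ratios are $u_A=2/q$ and $u_B\in[1/2,1]$. For both divergences, the reward difference is at most $2/\eta\le1/2$. Moreover,

$$g_r(A)\ge2\ge g_r(B),\qquad 2\le\mathcal M_r\le4,\qquad 2/q\le\mathcal C_r\le3/q,\qquad 1/3\le\mathcal K_r\le1 .$$

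Theorem 4.3 gives a class with $\mathcal M\le16$ and

$$\mathrm{Gap}=\Omega\Big(\min\Big\{\frac d{T(q+\sqrt b)},\ q^2\Big\}\Big)=\Omega\Big(\min\Big\{\Big(\frac dT\Big)^{2/3},\ \frac d{\sqrt{RT}}\Big\}\Big).$$

A learner with regret at most $R$ could instead output the average of its sampling policies, whose gap is at most $R/T$. Applying the bound to that learner gives $R=\Omega(d^{2/3}T^{1/3})$. For such $R$, the minimum has order $d/\sqrt{RT}$.

*Lower bound in (ii).* Apply the same averaging argument to Theorem 4.4.

*Part (iii).* Take $\pi_r(A)=8/\eta$ and $u_B=\eta/8$. As $\eta\to\infty$, we have $u_A\sim8/\eta$, and the reward difference tends to $1/4$. Also

$$g_r(A)\sim8/\eta,\qquad g_r(B)\sim4/\eta,\qquad \mathcal C_r\to1,\qquad \mathcal K_r\sim\eta/4 .$$

So Theorem 4.3 applies, with $\eta F(b)=\Theta(\min\{\eta,b^{-1/2}\})$. The second term in its minimum contributes $\Theta(\eta^{-2})$ to the bound. When $T\ge d\eta^3$, this is at least a constant times $\eta d/T$, which proves the claim. ∎
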